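\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}^{\delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\baselineskip=17pt

\title[Sharp discount threshold]{A sharp discount threshold for removing the consumption cap in Lipschitz control problems with unbounded discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite horizon consumption with power utility of exponent $\gamma\in(0,1)$. The factor is a diffusion with additive noise whose drift has Lipschitz constant $L_1$ and one-sided Lipschitz constant $L_2\in(0,L_1]$. The discount rate is Lipschitz and may be unbounded, and all controls other than consumption take values in a compact set. We find how fast the expected discount factor must decay, in the worst case, for the cap on the consumption rate to be removable. The critical exponential rate is $\gamma L_2/2$ for one factor and $\gamma L_1L_2/(L_1+L_2)$ for two or more. Above it the uncapped value function is always a classical solution to the HJB equation. For every smaller positive rate we construct a model in which all capped problems have classical solutions, but the uncapped value is infinite. The case of equality is left open.
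\end{abstract}

\maketitle

\section{Introduction}

We study infinite horizon control of a diffusion in $\R^N$ with additive noise, when rewards are weighted by $Z_t=\exp\int_0^t h\,ds$ and the discount rate $h$ is a Lipschitz function of the state, unbounded and of either sign. Zawisza \cite{zawisza} proved that the value function of such a problem is a classical solution to the HJB equation. He assumed that the controls stay in a compact set, and that the expected discount factor and discounted reward have a bound which is integrable against the weights $1$ and $e^{L_2t}$, where $L_2$ is the one-sided Lipschitz constant of the drift. In his consumption-investment application compactness forces a cap $m$ on the consumption rate, and the unconstrained problem is left aside. We determine how far his theorem extends when the cap is removed.

Let the utility have exponent $\gamma\in(0,1)$, let $L_1\geq L_2>0$ be the Lipschitz constant of the drift, and suppose that $\E Z_t=O(e^{-\theta t})$, uniformly in the controls and locally uniformly in the initial state. For capped problems every $\theta>0$ is enough. For the uncapped problem the threshold is $\theta=\gamma\Lambda$, where
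\begin{equation}\label{intro}
\Lambda=\frac{L_2}{2}\quad\text{if } N=1,\qquad\qquad \Lambda=\frac{L_1L_2}{L_1+L_2}\quad\text{if } N\geq2 .
\end{equation}
If $\theta>\gamma\Lambda$, the uncapped value is finite and smooth in every model (Theorem \ref{upper}). If $0<\theta<\gamma\Lambda$, there is a model with smooth coefficients in which it is infinite and the HJB equation has no nonnegative classical supersolution (Theorem \ref{lower}). In particular the weight $e^{L_2t}$ always allows one to remove the cap, and no smaller exponent does so for all $N$, $L_1$ and $\gamma$. We also find the threshold when $|h|$ grows at most like $|y|^\alpha$, $0<\alpha\leq1$, and the worst possible power growth of the capped values in $m$. The choice $\gamma=1$ gives the threshold for the stopping problem $\sup_\tau\E Z_\tau$. We do not decide the case $\theta=\gamma\Lambda$.

The mechanism is the following. When the factor is at distance $R$ from the origin, $Z$ may have a peak lasting only $R^{-1/2}$. The peak comes at a random time and contributes little to $\E Z_t$, but a consumer with no cap can exploit it. So what matters is how soon the paths which carry the weight $Z$ can reach distance $R$. They may run against the drift, at exponential rate $L_1$, up to distance $\sqrt R$, because the discount rate can later repay a probability of order $e^{-R}$. Beyond $\sqrt R$ they are limited to the rate $L_2$. On the line they must pass slowly through a zero of the drift between the two stages, and the gain is lost. In the plane we construct a drift for which the delay does not occur.

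The closest earlier work is \cite{zawisza}. Sufficient conditions for unconstrained consumption problems in factor models were given, among others, by Fleming and Pang \cite{fp}, Hata and Sheu \cite{hs} and Guasoni and Wang \cite{gw}. For a factor with finitely many states, Gutekunst, Herdegen and Hobson \cite[Theorem 3.7]{ghh} characterized well-posedness by a spectral condition, which for $\gamma\in(0,1)$ amounts to exponential decay at some positive rate. Spectral conditions are also central in Stachurski and Zhang \cite{sz} (discrete time) and Bertucci, Lasry and Lions \cite{bll} (reflected diffusions). Our examples show that this criterion for the consumption problem fails on $\R^N$. Synowiec \cite{syn} found short rate models with infinite value, but in them the expected utility of terminal wealth already grows faster than any exponential. For potentials in suitable Kato classes, integrability of $\sup_tZ_t$ is part of the gauge theorem (see Chen \cite{chen}); our discount rates lie outside these classes. The change of measure in Section 4 is the classical Doob transform (Pinsky \cite{pinsky}, Hansen and Scheinkman \cite{hansen}). Narrow windows which a bounded stopping intensity tends to miss appear in \cite[Example 6]{poisson}, where they are placed in the payoff. We are not aware of an earlier determination of the threshold \eqref{intro}.

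\section{Model}

Let $W$ be an $N$ dimensional Wiener process and $(\cF_t)$ its augmented filtration. Let $\cD$ be the set of progressively measurable processes with values in a compact subset $D$ of a Euclidean space. For $\delta\in\cD$ put
\[
dY_t=i(Y_t,\delta_t)\,dt+dW_t,\qquad Z_t=\exp\int_0^th(Y_s,\delta_s)\,ds .
\]
We write $\E_y$ when $Y_0=y$, and
\[
\jb y=(1+|y|^2)^{1/2},\qquad \cL u=\tfrac12\Delta u+i(y,\delta)\cdot\nabla u+h(y,\delta)u .
\]
For $\gamma\in(0,1]$ and $1\leq m\leq\infty$ the value function is
\[
v_m(y)=\sup_{\delta,c}\ \E_y\int_0^\infty Z_t\,e^{-\gamma\int_0^tc_s\,ds}\,c_t^\gamma\,dt,
\]
where $\delta\in\cD$, and $c$ is progressively measurable and locally integrable with $0\leq c\leq m$. Replacing $c$ by $c\wedge m$ and using Fatou's lemma, we see that $v_m\uparrow v_\infty$. The HJB equation is
\begin{equation}\label{hjb}
\max_{\delta\in D}\cL v+\sup_{0\leq c\leq m}\,(c^\gamma-\gamma cv)=0 .
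\end{equation}
For $m=\infty$, $\gamma<1$ and $v>0$ the last term equals $(1-\gamma)v^{-\gamma/(1-\gamma)}$.

\begin{as}\label{as1}
The functions $i,h$ are continuous, and there are constants $K_0,L_0>0$, $0<L_2\leq L_1$ and $\alpha\in(0,1]$ such that for all $y,y'\in\R^N$ and $\delta\in D$
\begin{gather*}
|i(y,\delta)-i(y',\delta)|\leq L_1|y-y'|,\qquad (y-y')\cdot[i(y,\delta)-i(y',\delta)]\leq L_2|y-y'|^2,\\
|h(y,\delta)-h(y',\delta)|\leq L_0|y-y'|,\qquad |h(y,\delta)|\leq K_0\jb y^\alpha .
\end{gather*}
\end{as}

For $\alpha=1$ the last inequality is automatic. We define
\begin{equation}\label{Lambda}
\beta=\min\{\alpha,\tfrac12\},\qquad
\Theta=\begin{cases}\dfrac1{L_2},&N=1,\\[3mm] \dfrac{\alpha}{2L_1}+\dfrac{2-\alpha}{2L_2},&N\geq2,\end{cases}
\qquad \Lambda=\frac\beta\Theta ,
\end{equation}
which for $\alpha=1$ gives \eqref{intro}.

\begin{as}\label{as2}
For a given $\theta>0$ the function
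\[
V(y)=\sup_{\delta\in\cD}\E_y\int_0^\infty e^{\theta t}Z_t\,dt
\]
is locally bounded.
\end{as}

\begin{rem}\label{remkappa}
Assumption \ref{as2} holds if $\E_yZ_t\leq\kappa(t,n)$ for $|y|\leq n$ and $\delta\in\cD$, where $\int_0^\infty e^{\theta t}\kappa(t,n)\,dt<\infty$ for each $n$. Thus \cite[Assumption 2]{zawisza} implies it with $\theta=L_2$.
\end{rem}

The letter $C$ denotes positive constants which may change from line to line and never depend on the control. We write $\overline F$ for the convolution of $F$ with a fixed smooth probability density supported in the unit ball. We fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Two simple facts will be used often. First, if $u\geq0$ is of class $\mathcal C^2$, $f\geq0$, and $\cL u+f\leq0$ for all $\delta$, then by the It\^o formula $Z_tu(Y_t)+\int_0^tZ_sf\,ds$ is a nonnegative supermartingale. In particular $v_m\leq u$ for every nonnegative $\mathcal C^2$ supersolution $u$ of \eqref{hjb}. Second, on the event $\{\max_{t\leq1}|W_t|\leq1\}$, which has positive probability, Gronwall's lemma gives
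\begin{equation}\label{short}
|Y_t-y|\leq C(1+t\jb y),\qquad 0\leq t\leq1 .
\end{equation}

We need the following finite horizon result.

\begin{prop}[{\cite[Proposition 3.5 and its proof]{zawisza}}]\label{finite}
Let Assumption \ref{as1} hold, and let $f(y,\delta)$ and $g(y)$ be continuous and Lipschitz in $y$, uniformly in $\delta$. Then
\[
u(y,T)=\sup_{\delta\in\cD}\E_y\Big(\int_0^TZ_tf(Y_t,\delta_t)\,dt+Z_Tg(Y_T)\Big)
\]
is continuous for $T\geq0$, and for $T>0$ it is a $\mathcal C^{2,1}$ solution to $u_T=\max_{\delta\in D}(\cL u+f)$.
\end{prop}

The passage to the infinite horizon is routine.

\begin{lem}\label{smooth}
In the setting of Proposition \ref{finite}, suppose that $f\geq0$ and that $v(y)=\sup_\delta\E_y\int_0^\infty Z_tf(Y_t,\delta_t)\,dt$ is locally bounded. Then $v\in\mathcal C^2(\R^N)$ and $\max_{\delta\in D}(\cL v+f)=0$.
\end{lem}

\begin{proof}
Take $g=0$. Then $0\leq u(y,T)\uparrow v(y)$ as $T\to\infty$. After inserting a Borel maximizer, $u$ solves a linear equation whose coefficients are bounded locally in $y$ and uniformly in $T$. Interior $W^{2,1}_p$ estimates \cite[Chapter VII]{lieb} bound the H\"older norms of $u$ and $\nabla u$ on $\{|y|\leq n\}\times[T,T+1]$, uniformly in $T\geq1$. The Hamiltonian is locally Lipschitz, so Schauder estimates \cite[Chapter IV]{lieb} do the same for $u_T$ and $D^2u$ when $T\geq2$. By the Arzel\`a--Ascoli theorem, $u(\cdot,T+\cdot)$ converges locally in $\mathcal C^{2,1}$ to the time independent function $v$.
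\end{proof}

\section{Unconstrained problem}

In this section Assumptions \ref{as1} and \ref{as2} are in force. Lemma \ref{smooth}, applied with $h+\theta$ and $f=1$, shows that $V\in\mathcal C^2$ and
\begin{equation}\label{eqV}
\max_{\delta\in D}\cL V+\theta V+1=0 .
\end{equation}
Hence $e^{\theta t}Z_tV(Y_t)+\int_0^te^{\theta s}Z_s\,ds$ is a supermartingale. For a stopping time $\tau$ and $T\geq0$ we get
\begin{equation}\label{tail}
\E_y\Big[\int_{\tau+T}^\infty Z_t\,dt\ \Big|\ \cF_\tau\Big]\leq e^{-\theta T}Z_\tau V(Y_\tau)\qquad\text{on }\{\tau<\infty\}.
\end{equation}
On the event in \eqref{short} we have $Z_t\geq1/C$ for $t\leq1/\jb y$, so
\begin{equation}\label{lowV}
1/V(y)\leq C\jb y .
\end{equation}
Our aim is to bound the moments $\E_y\int_0^\infty Z_t\jb{Y_t}^p\,dt$. We begin by estimating the speed of the paths which carry the weight $Z$.

\begin{lem}\label{grad}
The function $\psi=\overline{\log V}$ satisfies, for all $y$ and $\delta$,
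\[
|\psi-\log V|\leq C\jb y,\qquad e^{-\psi}\cL e^\psi\leq C\jb y,\qquad |i(y,\delta)+\nabla\psi(y)|\leq L_1\jb y+C .
\]
\end{lem}

\begin{proof}
Insert a Borel maximizer in \eqref{eqV} and write $1=V^{-1}V$. By \eqref{lowV}, the function $x\mapsto V(y+x/\jb y)$ solves on the unit ball a homogeneous linear equation with principal part $\frac12\Delta$ and coefficients bounded independently of $y$. The Harnack inequality and the $W^{2,p}$ estimate \cite[Theorems 8.20 and 9.11]{gt} give $|\nabla\log V|\leq C\jb y$. This proves the first inequality. Putting one derivative on the mollifier, we also obtain $|\Delta\psi|\leq C\jb y$.

Fix $y$ and $\delta$. For $|x-y|\leq1$, equation \eqref{eqV} gives
\[
\tfrac12\Delta\log V(x)+\tfrac12|\nabla\log V(x)|^2+i(y,\delta)\cdot\nabla\log V(x)\leq C\jb y,
\]
since replacing $i(x,\delta)$ by $i(y,\delta)$ costs at most $L_1|\nabla\log V(x)|$. Averaging in $x$ and using Jensen's inequality, we get
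\[
\tfrac12\Delta\psi+\tfrac12|\nabla\psi|^2+i\cdot\nabla\psi\leq C\jb y .
\]
The second inequality follows. Moreover $|i+\nabla\psi|^2\leq|i|^2+C\jb y$, and $|i|\leq L_1|y|+C$ gives the third one.
\end{proof}

Let $\tau_r=\inf\{t\geq0:\jb{Y_t}\geq r\}$. This time is finite almost surely, because the drift is locally bounded.

\begin{lem}\label{speed}
For every $A>L_1$ there is $C$ such that for all $y$, all $\delta\in\cD$ and all $r\geq\jb y$
\[
\E_y\big[Z_{\tau_r}V(Y_{\tau_r})\big]\leq C\,(r/\jb y)^{-\theta/A}\,V(y).
\]
\end{lem}

\begin{proof}
Denote the left side by $J(r)$. It is nonincreasing in $r$, and $J(\jb y)=V(y)$. Choose $\eps>0$ with $A_1:=L_1(1+\eps)+\eps/2<A$, and put $\tau=\tau_r$, $\tau'=\tau_{(1+\eps)r}$. By Lemma \ref{grad}, the function $\Psi(x)=\exp(\psi(x)+\eps r\jb x)$ satisfies, for $\jb x\leq(1+\eps)r$,
\[
\frac{\cL\Psi}\Psi\leq Cr+\eps r|i+\nabla\psi|+\tfrac12\eps^2r^2\leq\eps A_1r^2+Cr=:M .
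\]
So $e^{-M(t-\tau)}Z_t\Psi(Y_t)$ is a supermartingale between $\tau$ and $\tau'$. Using the first inequality of Lemma \ref{grad} at both ends, we obtain
\[
\E_y\big[Z_{\tau'}V(Y_{\tau'});\ \tau'\leq\tau+\eps/A\big]\leq e^{M\eps/A-\eps^2r^2+Cr}J(r)\leq Ce^{-r^2/C}J(r).
\]
Since $e^{\theta t}Z_tV(Y_t)$ is a supermartingale, the complementary event contributes at most $e^{-\theta\eps/A}J(r)$. Therefore
\[
J((1+\eps)r)\leq(1+\eps)^{-\theta/A}\big(1+Ce^{-r^2/C}\big)J(r).
\]
We iterate this from $r=\jb y$. The product of the factors $1+Ce^{-r^2/C}$ is bounded independently of $y$, and monotonicity of $J$ covers the intermediate radii.
\end{proof}

In the next two lemmas $y$ ranges over a bounded set, and the bounds are uniform in such $y$ and in $\delta\in\cD$.

\begin{lem}\label{multi}
Let $N\geq2$ and $0<\Theta'<\Theta$. For all large $R$,
\[
\E_y\int_0^\infty Z_t\one_{\{\jb{Y_t}\geq R\}}\,dt\leq CR^{-\theta\Theta'} .
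\]
\end{lem}

\begin{proof}
Choose $A>L_1$, $B>L_2$ and $\nu\in(\alpha/2,1)$ with $\nu/A+(1-\nu)/B\geq\Theta'$. Put
\[
r=R^\nu,\qquad e^{BT}=\frac R{2r},\qquad q(t)=Bre^{-Bt},\qquad \Psi(x,t)=e^{q(t)\jb x}.
\]
We have $\frac12\Delta\jb x+i\cdot\nabla\jb x\leq L_2\jb x+C$ and $h\leq K_0(R^\alpha+R^{\alpha-1}\jb x)$. On $[0,T]$ we have $q\geq2BR^{2\nu-1}$, so $(B-L_2)q\geq K_0R^{\alpha-1}$ for large $R$. Consequently
\[
\frac{(\partial_t+\cL)\Psi}\Psi\leq Cq+\tfrac12q^2+K_0R^\alpha,\qquad 0\leq t\leq T .
\]
The integral of the right side over $[0,T]$ is at most $Cr+Br^2/4+K_0R^\alpha T\leq Br^2/2$. Further, $\Psi(Y_{\tau_r},0)=e^{Br^2}$, while $\Psi(x,t)\geq e^{2Br^2}$ if $\jb x\geq R$ and $t\leq T$. Hence, for $t\leq T$,
\[
\E_y\big[Z_{\tau_r+t};\ \jb{Y_{\tau_r+t}}\geq R\big]\leq e^{-Br^2/2}\,\E_yZ_{\tau_r}\leq Cre^{-Br^2/2}\,\E_y\big[Z_{\tau_r}V(Y_{\tau_r})\big],
\]
where we used \eqref{lowV}. Times before $\tau_r$ contribute nothing, and for times after $\tau_r+T$ we use \eqref{tail}. By Lemma \ref{speed}, the quantity in the statement is at most
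\[
C\big(Tre^{-Br^2/2}+e^{-\theta T}\big)r^{-\theta/A}\leq CR^{-\theta(1-\nu)/B-\theta\nu/A}.\qedhere
\]
\end{proof}

On the line the estimate can be improved. Let $\sigma_x$ be the first time at which $Y=x$.

\begin{lem}\label{one}
Let $N=1$ and $0<\Theta'<1/L_2$. For all large $R$, with $\sigma=\sigma_{2R}\wedge\sigma_{-2R}$,
\[
\E_y\int_0^\infty Z_t\one_{\{\sigma_R\wedge\sigma_{-R}\leq t<\sigma\}}\,dt\leq CR^{-\theta\Theta'} .
\]
\end{lem}

\begin{proof}
By reflection it is enough to bound $I=\E_y\int_0^\infty Z_t\one_{\{\sigma_R\leq t<\sigma\}}dt$. Put $j=\max_\delta i(\cdot,\delta)$, so that $-L_1\leq j'\leq L_2$ almost everywhere, and let $q=j+V'/V$. Using in \eqref{eqV} a control which attains $j$, we get
\[
q'\leq j^2-q^2+C\jb x\quad\text{a.e.}
\]
For large $K$ the function $z=q-|j|-K\jb x^{1/2}$ therefore satisfies $z'\leq-z^2$ almost everywhere on $\{z>0\}$. If $z$ were positive at some point, it would explode at a finite distance to the left. Thus $q\leq|j|+K\jb x^{1/2}$.

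Let $\mu=\overline{|j|}+K'\jb x^{1/2}$ and $F(x)=\int_0^xds/\mu(s)$. Then $\mu\geq K'$, $|\mu'|\leq L_1+K'$ and $\mu-q\geq K'-K-L_1$. Since $i+V'/V\leq q$, for large $K'$ we have
\[
\frac{\cL(Ve^{\theta F})}{Ve^{\theta F}}\leq\frac\theta\mu\Big(q-\mu+\frac{\theta+|\mu'|}{2\mu}\Big)\leq0 .
\]
Together with \eqref{tail} this gives
\begin{equation}\label{IF}
I\leq\E_y\big[Z_{\sigma_R}V(R);\ \sigma_R<\infty\big]\leq Ce^{-\theta F(R)} .
\end{equation}

Choose $\nu\in(0,1/3)$ with $(1-2\nu)/L_2>\Theta'$, and put $\eps=R^{-\nu}$. Let $x$ be the largest $s\in[\eps^{-2},R]$ with $j(s)\leq-\eps s$, or $x=\eps^{-2}$ if there is no such point. For $x<s\leq R$ we have $-\eps s<j(s)\leq L_2s+C$ and $\sqrt s\leq\eps s$, so
\begin{equation}\label{mu}
\mu(s)\leq(L_2+C\eps)s .
\end{equation}

\emph{Case $x=\eps^{-2}$.} By \eqref{mu}, $F(R)\geq\Theta'\log R$ for large $R$, and \eqref{IF} applies.

\emph{Case $\eps^{-2}<x\leq R/2$.} If $j<\eps x$ on $[x,2x]$, then $\mu\leq C\eps x$ there, so $F(R)\geq R^\nu/C$. Otherwise $j$ passes from $-\eps x$ to $\eps x$ within $[x,2x]$. As $j'\leq L_2$,
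\[
\int_x^{2x}\frac{ds}{\mu(s)}\geq\frac1{L_2}\int_{-\eps x}^{\eps x}\frac{du}{|u|+C\sqrt x}\geq\frac1{L_2}\log\frac{\eps^2x}C .
\]
By \eqref{mu}, the interval $[2x,R]$ adds at least $(L_2+C\eps)^{-1}\log(R/2x)$. In both situations $F(R)\geq\Theta'\log R$ for large $R$.

\emph{Case $x>R/2$.} Now $j\leq-\eps R/4$ on $[x-d,x]$, where $d=\eps R/(4L_1)$. For $\varphi(s)=e^{\eps R(s-x)/2}$, the expression $\frac12\varphi''+i\varphi'$ is nonpositive on $[x-d,x]$ and at most $CR^2e^{-\eps Rd/2}$ on $[-2R,x-d]$. With $T=\log R/L_2$, the It\^o formula gives
\[
P_y(\sigma_x\leq\sigma\wedge T)\leq CR^2T\exp\big(-R^{2-2\nu}/(8L_1)\big).
\]
We have $\sigma_x\leq\sigma_R$, and $Z_t\leq e^{CR\log R}$ for $t\leq\sigma\wedge T$. Since $2-2\nu>1$, the contribution of $t\leq T$ to $I$ decays faster than any power of $R$. By \eqref{tail}, the contribution of $t>T$ is at most $R^{-\theta/L_2}V(y)$.
\end{proof}

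We can now remove the cap.

\begin{thm}\label{upper}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\gamma\in(0,1]$.
\begin{enumerate}[(i)]
\item For $m<\infty$ the function $v_m$ is a $\mathcal C^2$ solution to \eqref{hjb}. For every $y$,
\[
\limsup_{m\to\infty}\frac{\log v_m(y)}{\log m}\leq\Big(\gamma-\frac\theta\Lambda\Big)^+ .
\]
\item Let $\theta>\gamma\Lambda$. Then $v_\infty$ is locally bounded. If $\gamma<1$, it is a positive $\mathcal C^2$ solution to \eqref{hjb} with $m=\infty$. If $\gamma=1$, the supremum of $\E_yZ_\tau$ over finite stopping times is locally bounded as well.
\end{enumerate}
\end{thm}

\begin{proof}
Since $v_m\leq m^\gamma V$, the first claim of (i) is Lemma \ref{smooth} for the control set $D\times[0,m]$, the discount rate $h-\gamma c$ and the reward $c^\gamma$.

Let $\theta>\gamma\Lambda$, that is, $\gamma\beta<\theta\Theta$. Summing the estimate of Lemma \ref{multi} or Lemma \ref{one} over dyadic $R$, we find that
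\[
U(y)=\sup_{\delta\in\cD}\E_y\int_0^\infty Z_t\jb{Y_t}^{\gamma\beta}\,dt
\]
is locally bounded. By Lemma \ref{smooth}, $U\in\mathcal C^2$ and $\cL U\leq-\jb y^{\gamma\beta}$. Put $\phi_0=\jb y^{(\gamma-1)\beta}$. We claim that there is a smooth $\phi\geq0$ with
\begin{equation}\label{phi}
\cL\phi\leq C\jb y^{\gamma\beta},\qquad\phi+CU\geq\phi_0 .
\end{equation}
If $\alpha\leq1/2$, we take $\phi=\phi_0$. If $\alpha>1/2$, then $\beta=1/2$ and we take
\[
\phi=\phi_0\,\zeta\big(\jb y^{-1/2}\,\overline{h^*}\,\big),\qquad h^*=\max_{\delta\in D}h(\cdot,\delta).
\]
We have $|\overline{h^*}-h^*|\leq L_0$, and the first two derivatives of $\overline{h^*}$ are bounded. Hence $|\nabla\phi|+|\Delta\phi|\leq C\jb y^{-1/2}\phi_0$, and $h\leq C\jb y^{1/2}$ wherever $\phi>0$. This gives the first inequality in \eqref{phi}. If $\phi(y)\neq\phi_0(y)$, there is $\delta\in D$ with $h(y,\delta)\geq-L_0$, and we use it as a constant control. On the event in \eqref{short} and for $t\leq\jb y^{-1/2}$ we have $|Y_t-y|\leq C\jb y^{1/2}$, so $Z_t\geq1/C$ and $\jb{Y_t}\geq\jb y/C$. Thus $U(y)\geq\phi_0(y)/C$, which proves the claim.

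For large $K$ the function $u=\phi+KU$ satisfies $u\geq\phi_0$ and $\cL u\leq-\jb y^{\gamma\beta}$. By concavity of $c\mapsto c^\gamma$,
\[
c^\gamma\leq\gamma c\,\phi_0+(1-\gamma)\jb y^{\gamma\beta},\qquad c\geq0 .
\]
So $u$ is a supersolution of \eqref{hjb} with $m=\infty$, and $v_\infty\leq u$. If $\gamma=1$, then $u\geq1$, and therefore $\E_yZ_\tau\leq u(y)$. If $\gamma<1$, we use the bounds $0<v_1\leq v_m\leq u$. On a fixed ball the unconstrained maximizer $v_m^{-1/(1-\gamma)}$ is bounded uniformly in $m$, so for large $m$ the function $v_m$ solves there the equation with $m=\infty$. Interior $W^{2,p}$ and Schauder estimates show that $v_m\to v_\infty$ locally in $\mathcal C^2$. This proves (ii).

Finally, let $\theta>0$ be arbitrary and $0<\gamma'<\min\{\gamma,\theta/\Lambda\}$. As $c_te^{-\int_0^tc_sds}\leq m$, the value $v_m$ is at most $m^{\gamma-\gamma'}$ times the uncapped value with exponent $\gamma'$. The latter is finite by (ii), which completes the proof of (i).
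\end{proof}

\begin{rem}
If the drift has a nonpositive one-sided Lipschitz constant, as in the Vasicek model, then $L_2$ may be taken arbitrarily small. If $h$ is bounded, the same is true of $\alpha$. In both cases every $\theta>0$ is sufficient.
\end{rem}

\section{Sharpness of the threshold}

In this section the coefficients do not depend on $\delta$. Fix $L_0>0$, $0<L_2\leq L_1$, $\alpha\in(0,1]$ and $\lambda\in(0,\Lambda)$. We choose a smooth drift $i$ and a smooth function $\Phi$, with $i$ and $\nabla\Phi$ Lipschitz, and define
\begin{equation}\label{h0}
h_0=-\tfrac12\Delta\Phi-\tfrac12|\nabla\Phi|^2-i\cdot\nabla\Phi,\qquad a=i+\nabla\Phi .
\end{equation}
Let $\widehat P_y$ be the law of the diffusion with drift $a$. The process $\exp(\Phi(Y_t)-\Phi(y)+\int_0^th_0(Y_s)ds)$ is the stochastic exponential of $\int\nabla\Phi(Y)\cdot dW$. It is a martingale because $i$ and $a$ grow at most linearly. By the Girsanov theorem,
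\begin{equation}\label{doob}
\E_y\big[e^{\int_0^\tau h_0(Y_s)ds}F\big]=e^{\Phi(y)}\,\widehat\E_y\big[e^{-\Phi(Y_\tau)}F\big]
\end{equation}
for bounded stopping times $\tau$ and nonnegative functionals $F$ of the path up to $\tau$.

We first describe the peaks. Fix $B>0$, put $\omega(x)=\zeta(|x|)$, and for large $R$ let
\[
d=R^{1-\beta}\log^2R,\qquad m=R/d,\qquad e^H=m/\log R .
\]
We say that the model has a \emph{ring at scale $R$} if
\[
i(y)=By,\qquad\Phi(y)=-H\,\omega\Big(\frac{|y|-6R}d\Big)\qquad\text{for }5R\leq|y|\leq7R .
\]
On this set $|D^j\Phi|\leq Cd^{-j}\log R$ for $j=1,2,3$. Since $\beta\leq\alpha$ and $d^2\geq R\log^4R$, for large $R$ we have there
\begin{equation}\label{ring}
|\nabla\Phi|+|D^2\Phi|\leq1,\qquad|h_0|\leq\frac{CR\log R}d\leq R^\alpha,\qquad|\nabla h_0|\leq\frac{CR\log R}{d^2}\leq L_0 .
\end{equation}

\begin{prop}\label{reduction}
Suppose that $h_0$ is Lipschitz, that the model has disjoint rings at large scales $R_n$ with $\log R_n\geq2^n$, and that $\Phi\geq0$ outside the rings. Let $\tau^n=\inf\{t:|Y_t|\geq6R_n\}$, and suppose that for every $y$
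\begin{equation}\label{fast}
\widehat P_y\Big(\tau^n\leq\frac\beta\lambda\log R_n\Big)\geq\frac1{\log R_n}\qquad\text{for all large }n .
\end{equation}
Let $\theta>0$, $\gamma\in(0,1]$ and $h=h_0-\theta$. Then $\sup_{t\geq0}e^{\theta t}\E_yZ_t$ is locally bounded. Moreover, if $m_n$ is the parameter $m$ of the $n$-th ring, then for every $y$
\[
\E_yZ_{\tau^n}\geq m_n^{1-\theta/\lambda-o(1)},\qquad v_{m_n}(y)\geq m_n^{\gamma-\theta/\lambda-o(1)} .
\]
\end{prop}

\begin{proof}
Consider one ring, and let $\Gamma=\{y:\big||y|-6R\big|\leq2d\}$. Put $\varphi(y)=\int_{-\infty}^{(|y|-6R)/d}\omega(x/2)\,dx$, so that $0\leq\varphi\leq8$. Where $\nabla\varphi\neq0$, the radial component of $a$ is at least $BR$. Hence
\[
\tfrac12\Delta\varphi+a\cdot\nabla\varphi\geq Bm\one_\Gamma-C,
\]
and the It\^o formula gives $\widehat\E_y\int_t^{t+1}\one_\Gamma(Y_s)\,ds\leq C/m$ for all $y$ and $t$.

Let $u(y,t)=e^{\theta t}\E_yZ_t$. We have $e^{-\Phi}\leq1+\sum_ne^{H_n}\one_{\Gamma_n}$, so \eqref{doob} yields
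\[
\int_t^{t+1}u(0,s)\,ds\leq e^{\Phi(0)}\Big(1+\sum_n\frac C{\log R_n}\Big)\leq C,\qquad t\geq0 .
\]
By Proposition \ref{finite}, $u$ is a positive classical solution to $u_t=\frac12\Delta u+i\cdot\nabla u+h_0u$, continuous up to $t=0$. The parabolic Harnack inequality \cite[Chapter VI]{lieb} gives $\max_{|y|\leq k}u(y,t)\leq C_k\min_{t+1\leq s\leq t+2}u(0,s)$ for $t\geq1$, with $C_k$ independent of $t$. This proves the first claim.

For large $n$ we have $\Phi(Y_{\tau^n})=-H_n$. From \eqref{doob} and \eqref{fast},
\[
\E_yZ_{\tau^n}\geq\frac{e^{\Phi(y)+H_n}R_n^{-\theta\beta/\lambda}}{\log R_n}=m_n^{1-\theta/\lambda-o(1)},
\]
because $m_n=R_n^{\beta-o(1)}$. Now consume nothing before $\tau^n$, and at rate $m_n$ afterwards. By \eqref{short}, restarted at $\tau^n$, with conditional probability at least $1/C$ the factor stays within distance $d_n$ of $Y_{\tau^n}$ for time $1/(Cm_n)$. In that region $\Phi$ is constant, so $h=-\theta$. Hence $v_{m_n}(y)\geq C^{-1}m_n^{\gamma-1}\E_yZ_{\tau^n}$.
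\end{proof}

It remains to arrange \eqref{fast}. We shall work on the event
\begin{equation}\label{event}
|W_t|\leq1+t\qquad\text{for all }t\geq0,
\end{equation}
which has positive probability. We shall also use the following form of Gronwall's lemma: for $\mu,M>0$, on any time interval starting at $0$,
\begin{equation}\label{ode}
\dot x\geq\mu x-M(1+t)\quad\Longrightarrow\quad x(t)\geq\big(x(0)-M\mu^{-1}-M\mu^{-2}\big)e^{\mu t}.
\end{equation}

On the line a linear drift will be enough. In the plane we must make the transformed process faster, and for this purpose we place a block in front of each ring. Let $N=2$. As $\Theta<\beta/\lambda$, we can choose $0<B<L_2$ and $B<A<L_1$ such that
\begin{equation}\label{AB}
\frac\alpha{2A}+\frac{2-\alpha}{2B}<\frac\beta\lambda .
\end{equation}
The number $\eps\in(0,1/2)$ will be small and the same for all blocks. A block is determined by its inner radius $r\geq1$ and by a number $\xi$, which is chosen large in terms of $r$ and $\eps$. Put
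\[
\ell=r/\eps,\qquad R=\xi^{2/\alpha}\log\xi .
\]
Until the end of Lemma \ref{time}, the constants $C$ and those in $O(\cdot)$ do not depend on $\eps,r,\xi$. Constants $C_\eps$ may depend on $\eps$.

We need two smooth functions of one variable. Let $\chi_1$ be smooth and convex, equal to $0$ on $(-\infty,1]$ and to $x-2$ on $[3,\infty)$. Let $\chi_2$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[K,\infty)$, with $x|\chi_2'(x)|\leq B/A$. This is possible for $K$ large in terms of $A/B$. The function $g(x)=A\ell\,\chi_1(x/\ell)\chi_2(x/\xi)$ vanishes outside $[\ell,K\xi]$ and satisfies
\begin{equation}\label{g}
0\leq g\leq C\xi,\qquad-B\leq g'\leq A,\qquad|g''|\leq C/\ell,\qquad g(x)=A(x-2\ell)\ \text{ on }[3\ell,\xi].
\end{equation}
Let $q$ be smooth with $0\leq q'\leq2$, equal to $0$ on $(-\infty,r]$, equal to $x$ on $[\ell,K\xi]$, and constant on $[2K\xi,\infty)$.

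Introduce the coordinate
\[
z=\frac{y_2}{\rho(y_1)},\qquad\rho(y_1)=\big(1+\eps^2y_1^2/\xi^2\big)^{1/2},
\]
whose level curves are almost horizontal near the origin and almost radial far from it. With $q$ and $g$ evaluated at $z$, put
\[
k=\eps q\,(e_1+q\rho'e_2)-\rho^{-1}\big(Bq+g\,(1+q^2\rho'^2)\big)e_2,\qquad G=2\int_0^zg(x)\,dx .
\]
Both vanish on $\{y_2\leq r\}$. The block is defined by
\begin{equation}\label{block}
i=By+\zeta\Big(\frac{|y|}{2R}\Big)k,\qquad\Phi=\zeta\Big(\frac{|y|}R\Big)G\qquad\text{for }r\leq|y|\leq5R,
\end{equation}
and it is followed by the ring at scale $R$. We put $i=By$ and $\Phi=0$ on the unit disc, and build successive blocks with $r_1=1$ and $r_{n+1}=7R_n$. The resulting $i$ and $\Phi$ are smooth on $\R^2$, and $\Phi\geq0$ outside the rings.

The field $k$ is chosen for the sake of the following identity. We have $\nabla z=\rho^{-1}(e_2-z\rho'e_1)$ and $y\cdot\nabla z=z\rho^{-2}$. Therefore
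\begin{equation}\label{identity}
i\cdot\nabla z=-g|\nabla z|^2,\qquad a\cdot\nabla z=g|\nabla z|^2\qquad\text{on }\{\ell\leq z\leq K\xi,\ |y|\leq R\}.
\end{equation}

\begin{lem}\label{constants}
If $\eps$ is small and $\xi$ is large in terms of $r$ and $\eps$, then on $\{r\leq|y|\leq7R\}$
\[
\|Di\|\leq L_1,\quad\tfrac12(Di+Di^{T})\leq L_2I,\quad|D^2\Phi|\leq C,\quad|\nabla h_0|\leq L_0,\quad|h_0|\leq C\jb y^\alpha,
\]
where $\|\cdot\|$ is the operator norm.
\end{lem}

\begin{proof}
On the ring this follows from \eqref{ring}. Outside the strip $\Sigma=\{0\leq z\leq2K\xi\}$ the functions $q(z)$, $g(z)$ and $G$ are locally constant. Everywhere $|\rho'|\leq\eps/\xi$, $|\rho''|\leq\eps^2/\xi^2$ and $0\leq q,g\leq C\xi$. On $\Sigma$ we have $\nabla z=\rho^{-1}e_2+O(\eps)$. Differentiating $k$, we get
\[
Dk=-\rho^{-2}(Bq'+g')\,e_2\otimes e_2+O(\eps).
\]
Here $0\leq Bq'+g'\leq A+B$. On $[\ell,K\xi]$ this follows from $q'=1$ and \eqref{g}, and elsewhere from $g'=0$ and $2B<A+B$. The derivative of the cutoff in \eqref{block} adds $O(\xi/R)$. So $Di$ differs by $O(\eps)$ from a diagonal matrix with entries in $[-A,B]$, which gives the first two inequalities.

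On $\Sigma$, direct differentiation gives $|D^jz|\leq C\xi^{1-j}\rho^{-j}$ for $j=1,2,3$. With \eqref{g} this yields
\begin{equation}\label{DG}
0\leq G\leq C\xi^2,\qquad|\nabla G|\leq\frac{C\xi}\rho,\qquad|D^2G|\leq\frac C{\rho^2},\qquad|D^3G|\leq\frac C{\ell\rho^3}.
\end{equation}
For $r\leq|y|\leq R$ we have $\nabla\Phi=2g\nabla z$, and by \eqref{identity} the last two terms of $h_0$ in \eqref{h0} cancel. Thus $h_0=-\frac12\Delta G$, so $|h_0|\leq C$ and $|\nabla h_0|\leq C/\ell\leq C\eps$.

On $\Sigma$ we have $|y|\leq(\eps^{-1}+2K)\xi\rho$. For $R\leq|y|\leq5R$ it therefore follows from \eqref{DG} that
\[
|\nabla\Phi|\leq C_\eps\xi^2/R,\qquad|D^2\Phi|\leq C_\eps\xi^2/R^2,\qquad|D^3\Phi|\leq C_\eps\xi^3/R^3 .
\]
As $|i|\leq CR$ there, we obtain $|h_0|\leq C_\eps\xi^2\leq R^\alpha$ and $|\nabla h_0|\leq C_\eps\xi^2/R\leq L_0$ for large $\xi$.
\end{proof}

\begin{lem}\label{time}
If $\eps$ is small and each $\xi_n$ is large in terms of $r_n$ and $\eps$, then the inequality in \eqref{fast} holds whenever $|y|\leq r_n$.
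\end{lem}

\begin{proof}
We drop the index $n$ and write $dY=a(Y)\,dt+dW$. By Lemma \ref{constants}, $a$ is Lipschitz on $\R^2$ with constant $C$, and $a(0)=0$.

We first bring the process to the entrance of the block. Let $\eta_t$ traverse the segment from $y$ to $(\ell,5\ell)$ at constant speed in unit time, and put $\phi_t=\eta_t-y-\int_0^ta(\eta_s)\,ds$. Then $|\dot\phi|\leq C\ell$, and Gronwall's lemma gives $|Y_1-\eta_1|\leq C\max_{t\leq1}|W_t-\phi_t|$. By the Cameron--Martin formula, $|Y_1-(\ell,5\ell)|\leq1$ with probability at least $e^{-C\ell^2}$. This bound does not depend on $\xi$. By the Markov property it is now enough to show the following: if $|Y_0-(\ell,5\ell)|\leq1$ and \eqref{event} holds, then $|Y|$ reaches $6R$ before time $(\beta/\lambda)\log R-1$.

Let $X=Y-W$, so that $|\dot X-a(X)|\leq C(1+t)$. Let $x$ be the first coordinate of $X$, let $u=z(X)$, and let $t_2$ be the first time at which $|X|=7R$. We have $x(0)\geq\ell-1$ and $4\ell\leq u(0)\leq6\ell$. For $y_1\geq0$ we have $\partial_1G=-2gz\rho'/\rho\geq-C\eps^2y_1$. The derivative of the cutoff in $\Phi$ contributes $O(\xi^2/R)$, and on the ring $|\nabla\Phi|\leq1$. So, with $B'=B-C\eps^2$, the first component of $a$ satisfies
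\begin{equation}\label{a1}
a_1\geq B'y_1-1+\eps q(z)\one_{\{|y|\leq R\}}\qquad\text{on }\{y_1\geq r,\ |y|\leq7R\}.
\end{equation}
Since $\ell\geq1/\eps$ is large, \eqref{ode} shows that $x$ cannot fall to $\ell/2>r$. Hence \eqref{a1} applies along $X$ up to time $t_2$.

Let $t_1$ be the first time at which $\max\{x,u\}=\xi$. On the set $\{0\leq y_1\leq\xi,\ 3\ell\leq z\leq\xi\}$ we have $|y|\leq3\xi\leq R$ and $(1+\eps^2)^{-1}\leq|\nabla z|^2\leq C$. By \eqref{identity} and \eqref{g}, as long as $X$ is in this set,
\[
\dot u\geq A'(u-2\ell)-C(1+t),\qquad A'=A/(1+\eps^2).
\]
From \eqref{ode} we get $u-2\ell\geq\frac32\ell e^{A't}$. Thus $X$ stays in this set up to time $t_1$, and $t_1\leq\log\xi/A'$.

We claim that $x(t_1)\geq\eps\xi/C$. This is clear if $x(t_1)=\xi$. Otherwise $u(t_1)=\xi$. As $u(0)\leq\xi/2$ and $\dot u\leq C\xi$ on $[0,t_1]$, we have $u\geq\xi/2$ on an interval $[t_1-1/C,t_1]$. There \eqref{a1} gives $\dot x\geq\eps\xi/2-C\log\xi$, and the claim follows.

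Applying \eqref{a1} and \eqref{ode} from time $t_1$, we obtain
\[
x(t)\geq(\eps\xi/C-C\log\xi)\,e^{B'(t-t_1)},\qquad t_1\leq t\leq t_2 .
\]
Therefore, as $\xi\to\infty$,
\[
t_2\leq\frac{\log\xi}{A'}+\frac{\log(R/\xi)}{B'}+C_\eps=\Big(\frac\alpha{2A'}+\frac{2-\alpha}{2B'}+o(1)\Big)\log R .
\]
By \eqref{AB}, this is less than $(\beta/\lambda)\log R-1$ for small $\eps$ and large $\xi$. Finally, $|Y_{t_2}|\geq7R-1-t_2>6R$.
\end{proof}

We are ready for the main result.

\begin{thm}\label{lower}
Let $N\geq1$, $L_0>0$, $0<L_2\leq L_1$, $\alpha\in(0,1]$ and $0<\lambda<\Lambda$. There are $\mathcal C^\infty$ functions $i$ and $h_0$, independent of the control, such that for every $\theta>0$ and $\gamma\in(0,1]$ the model with $h=h_0-\theta$ has the following properties.
\begin{enumerate}[(i)]
\item Assumption \ref{as1} holds with the given $L_0,L_1,L_2,\alpha$ and some $K_0$, and $\E_yZ_t\leq C_ne^{-\theta t}$ for $|y|\leq n$, $t\geq0$. In particular Assumption \ref{as2} holds with every exponent in $(0,\theta)$, and each $v_m$ with $m<\infty$ is a $\mathcal C^2$ solution to \eqref{hjb}.
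\item For every $y$,
\[
\limsup_{m\to\infty}\frac{\log v_m(y)}{\log m}\geq\gamma-\frac\theta\lambda .
\]
\item If $\theta<\gamma\lambda$, then $v_\infty\equiv+\infty$, and \eqref{hjb} with $m=\infty$ has no nonnegative $\mathcal C^2$ supersolution. If $\theta<\lambda$, then $\sup_\tau\E_yZ_\tau=+\infty$ for every $y$.
\end{enumerate}
\end{thm}

\begin{proof}
For $N=1$ take $B=L_2$ and $i(y)=By$. Place disjoint rings at large scales $R_n$ with $\log R_n\geq2^n$, and put $\Phi=0$ elsewhere. Assumption \ref{as1} follows from \eqref{ring}. Under $\widehat P_y$ the variable $Y_1$ exceeds any given level with positive probability. We restart the process above a large level and assume \eqref{event}. Then $X=Y-W$ satisfies $\dot X\geq BX-(B+1)(1+t)$, so $X_t\geq e^{Bt}$ by \eqref{ode}. Hence $\tau^n\leq\log R_n/L_2+C$ with a probability bounded below independently of $n$. Since $1/L_2<\beta/\lambda$, condition \eqref{fast} holds.

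For $N=2$ take the model built from the blocks \eqref{block}, choosing each $\xi_n$ so large that also $\log R_n\geq2^n$. Lemma \ref{constants} gives Assumption \ref{as1}, and Lemma \ref{time} gives \eqref{fast}.

In both cases (i) and (ii) follow from Proposition \ref{reduction} and Theorem \ref{upper}(i). Part (iii) follows from Proposition \ref{reduction}, because $v_\infty\geq v_m$ and every nonnegative supersolution dominates $v_\infty$.

For $N>2$ we add coordinates with zero drift on which $h_0$ does not depend. This preserves Assumption \ref{as1} and $\E_yZ_t$, and it does not decrease the values.
\end{proof}

\begin{rem}
Theorems \ref{upper} and \ref{lower} match. Fix $N,L_0,L_1,L_2,\alpha,\theta$ and $\gamma$. The supremum of $\limsup_m\log v_m(y)/\log m$ over all models satisfying Assumptions \ref{as1} and \ref{as2} is exactly $(\gamma-\theta/\Lambda)^+$. Further, $\gamma\Lambda<L_2$ always holds, so by Remark \ref{remkappa} the hypotheses of \cite[Theorem 4.1]{zawisza} with $L_2>0$ suffice to remove the cap. On the other hand, for $N\geq2$ and $\alpha=1$ we have $\gamma\Lambda\to L_2$ as $L_1\to\infty$ and $\gamma\to1$. Hence for this purpose the weight $e^{L_2t}$ cannot be replaced by $e^{\theta t}$ with any $\theta<L_2$ depending on $L_2$ alone.
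\end{rem}

\section{Consumption - investment application}

Consider a market with a factor $dY_t=i(Y_t)\,dt+dW_t$ in $\R^N$, a short rate $r(Y_t)$, and a share with excess return $b(Y_t)$ and volatility $\sigma(Y_t)$. The share is driven by a Wiener process $W^0$ independent of $W$. Wealth follows
\[
dX_t=\big(r(Y_t)+\pi_tb(Y_t)-c_t\big)X_t\,dt+\pi_t\sigma(Y_t)X_t\,dW^0_t,\qquad X_0=1 .
\]
The processes $\pi$ and $c$ are progressively measurable with respect to the filtration of $(W,W^0)$, and $\pi$ takes values in a compact interval $D$. For $\gamma\in(0,1)$, $w\in\R$ and $1\leq m\leq\infty$ let
\[
\mathcal K_m(y)=\sup_{\pi,\ 0\leq c\leq m}\E_y\int_0^\infty e^{-wt}\frac{(c_tX_t)^\gamma}\gamma\,dt .
\]
Let $w_0$ be the growth rate of the terminal wealth problem, that is, the infimum of those $w$ for which $\sup_{t\geq0}\sup_\pi e^{-wt}\E_yX_t^\gamma$, computed with $c=0$, is locally bounded in $y$.

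\begin{as}\label{as3}
The functions $r,b,\sigma^2$ are Lipschitz, $\sigma\geq0$, and $i$ satisfies the first two inequalities of Assumption \ref{as1} with $0<L_2\leq L_1$.
\end{as}

\begin{prop}
Let $\Lambda$ be given by \eqref{intro}.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as3}, if $w>w_0$, then $\mathcal K_m$ is finite and of class $\mathcal C^2$ for every $m<\infty$. If $w>w_0+\gamma\Lambda$, the same holds for $\mathcal K_\infty$.
\item For every $\lambda\in(0,\Lambda)$ there is a market satisfying Assumption \ref{as3}, with constant $b$ and $\sigma>0$ and finite $w_0$, in which $\mathcal K_\infty\equiv+\infty$ for all $w<w_0+\gamma\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $h(y,\pi)=\gamma[r(y)+b(y)\pi-\frac12(1-\gamma)\sigma^2(y)\pi^2]-w$. Then Assumption \ref{as1} holds with $\alpha=1$, and
\[
e^{-wt}X_t^\gamma=Z_t\,e^{-\gamma\int_0^tc_s\,ds}M_t,
\]
where $M$ is the stochastic exponential of $\gamma\int\pi\sigma(Y)\,dW^0$. Given the path of $W$, the integrand is bounded on compact time intervals, so $M_t$ has conditional mean one. Using strategies adapted to $W$ alone, we see that $\gamma\mathcal K_m\geq v_m$, and that Assumption \ref{as2} holds for $0<\theta<w-w_0$. In the cases listed in (i), Theorem \ref{upper} shows that $v_m$ is a classical solution to \eqref{hjb}. By the It\^o formula,
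\[
e^{-wt}X_t^\gamma v_m(Y_t)+\int_0^te^{-ws}(c_sX_s)^\gamma\,ds
\]
is then a nonnegative supermartingale for every strategy. Hence $\gamma\mathcal K_m=v_m$, which proves (i).

For (ii), take $i$ and $h_0$ from Theorem \ref{lower} with $\alpha=1$, and put
\[
r=h_0/\gamma,\qquad w_1=\max_{\pi\in D}\gamma\big[b\pi-\tfrac12(1-\gamma)\sigma^2\pi^2\big].
\]
For $c=0$ and any $\pi$ we have $\E_yX_t^\gamma\leq e^{w_1t}\,\E_ye^{\int_0^th_0(Y_s)ds}$, so $w_0\leq w_1$. The constant maximizing portfolio gives the model of Theorem \ref{lower} with $\theta=w-w_1$. Thus $\mathcal K_\infty\equiv+\infty$ for $w_1<w<w_1+\gamma\lambda$, and by monotonicity for all smaller $w$. In view of (i), this also shows that $w_0>-\infty$.
\end{proof}

The case $\gamma=1$ of our theorems has a pricing interpretation. If there is no control and $-h$ is the short rate under a pricing measure, then $\E_yZ_t$ is the price of a zero-coupon bond. The quantity $\sup_\tau\E_yZ_\tau$ is the price of one unit of money paid at a time chosen by the holder. Under Assumption \ref{as1}, this claim has a finite price whenever bond prices decay, locally uniformly in $y$, at a rate greater than $\Lambda$. For every smaller rate its price may be infinite.

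\end{document}
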